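\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{mythm}{Theorem}[section]
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mylem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{myrem}{Remark}[section]
\newtheorem{myex}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}

\title{\bf Feedback Nash Equilibria of Scalar Indefinite Linear-Quadratic Games beyond the Critical Horizon of the Mean Field Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad A stochastic linear-quadratic problem with negative control weight may have a finite critical horizon $T^*$, beyond which its cost is unbounded below. The associated mean field game then has no equilibrium, and large games have no open-loop $\epsilon$-Nash equilibrium for any $\epsilon$. We show that the $N$-player game in feedback strategies need not have any critical horizon. The model is scalar and symmetric with constant coefficients, the control enters both drift and diffusion, and the state-dependent noise is absent or satisfies an explicit condition. If the interaction is nonzero and of one sign, and the effective control weight is positive at the terminal time, then there is exactly one affine feedback Nash equilibrium on every horizon. This holds for each $N\ge2$ that exceeds the interaction parameters, however weak the interaction is. For the homogeneous model with interaction parameters in $[0,1]$ we also find the large-population limit beyond $T^*$. The Riccati solution passes through a saddle point and leaves it on a second branch, which does not depend on the interaction parameters. Chaos propagates while the remaining time exceeds $T^*$, and the individual cost is of order $N^2$ if the initial variance is positive.

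\vspace{2mm}
\noindent{\bf Keywords:}\quad mean field games, direct approach, indefinite control weight, controlled diffusion, feedback Nash equilibrium, Riccati equation

\section{Introduction}

{\it Mean field games} (MFGs), introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}, replace a game of many weakly coupled agents by the problem of one agent facing a given population. In the {\it linear-quadratic} (LQ) case that problem is solved by a Riccati equation. Chen et al. \cite{CLZ} discovered that when the control enters the diffusion, the control weight $R$ may be negative. What has to be positive is the effective weight $R+D^2\Pi$, where $D$ is the coefficient of the control in the diffusion and $\Pi$ solves the Riccati equation. As the horizon grows, this weight may reach zero at a finite {\it critical horizon} $T^*$, and on longer horizons the problem is ill posed. Sun et al. \cite{SLY} give the general theory.

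An MFG can be reached in two ways. The fixed-point approach starts from the best response of a representative agent, so it cannot go beyond $T^*$; see Xu and Zhang \cite{XZ} for its use with controlled diffusions. The direct approach solves the $N$-player game first and then lets $N\to\infty$. Huang and Zhou \cite{HZ} formalized it as {\it asymptotic solvability}, which means solvability of the feedback Riccati system for all large $N$ with prescribed uniform bounds. They proved that this property implies solvability of the fixed-point problem. Huang and Yang \cite{HY}, the work closest to ours, allowed controlled diffusions and indefinite weights. They showed that asymptotic solvability is equivalent to the solvability of two limit Riccati equations, the first being that of the single agent. Cong and Shi \cite{CS} applied the direct approach to open-loop equilibria of a scalar indefinite model with state- and control-dependent noise. They obtain solutions of the $N$-player equations by perturbing solutions of the limit equations. For additive noise and $R>0$, Liang et al. \cite{LWZ} found that open-loop and closed-loop equilibria have the same asymptotic solvability conditions and lead to the same decentralized strategies. Further large-population results are in \cite{BH,CR,Lacker}.

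These works leave open what the $N$-player game does when the single-agent problem is ill posed. Sun and Yong \cite{SY} gave a two-player example with a closed-loop but no open-loop equilibrium, so it is not clear in advance that the game must be ill posed as well. Cardaliaguet and Rainer \cite{CaR} obtained large-population limits other than the MFG equilibrium, using strategies with memory in an ergodic game. We know of no result that solves an indefinite LQ game of mean field type beyond the critical horizon for all large $N$, or finds its limit there.

In this paper we do both, for the model of \cite{CS} with constant coefficients and $R<0$, under the structural assumptions (A2) and (A3) below. The main contributions are the following.

$\bullet$ {\it Solvability on every horizon} (Theorem \ref{thm:global}). Let $N\ge2$ exceed the interaction parameters. If the effective weight is positive at the terminal time, the game has exactly one affine feedback Nash equilibrium for every $T$. If that weight is negative, it has none. By contrast, for $T>T^*$ neither the MFG nor the large open-loop game has even an approximate equilibrium (Proposition \ref{pro:ill}). Thus an arbitrarily weak interaction can turn $N$ ill-posed control problems into a uniquely solvable game.

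$\bullet$ {\it A new mean field limit} (Theorem \ref{thm:limit}). For the homogeneous model with interaction parameters in $[0,1]$, the equilibria converge while the remaining time exceeds $T^*$, although the MFG has no solution. The limit is governed by a planar system in which the classical Riccati solution is a stable separatrix of a saddle. The $N$-player solutions continue it by an unstable separatrix, and this continuation does not depend on the interaction parameters.

The mechanism is as follows. A player who raises her volatility shakes the state average. Her opponents react to the average, and since their controls enter their diffusions, they become noisier, which is costly to her. When the effective weight $\alpha$ is small, this adds a positive multiple of $\alpha^{-2}$ to the equation for $\alpha$, against the multiple of $-\alpha^{-1}$ that causes the collapse. The coefficient of the new term is $O(N^{-3})$ in the regime of \cite{HY}. We show that near $T^*$ it is amplified before $\alpha$ can vanish.

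Section 2 formulates the problem. Section 3 constructs the equilibrium, and Section 4 finds its limit. Section 5 gives two examples, and Section 6 concludes.

We write $\bx=(x_1,\dots,x_N)$, $x^{(N)}=\frac1N\sum_jx_j$ and $\partial_j=\partial/\partial x_j$. The letters $K$ and $c$ denote positive constants that may change from line to line.

\section{Problem formulation}

The state of player $i$, $1\le i\le N$, is the real process
\begin{equation}\label{state}
dx_i=[Ax_i+Bu_i+f]\,dt+[Cx_i+Du_i+g]\,dW_i,\qquad x_i(0)=\xi_i,
\end{equation}
and her cost is
\begin{equation}\label{cost}
J_i^N=\frac12\E\Big\{\int_0^T\big[Q(x_i-\Gamma x^{(N)}-\eta)^2+Ru_i^2\big]dt
+H\big(x_i(T)-\Gamma_0x^{(N)}(T)-\eta_0\big)^2\Big\}.
\end{equation}
All coefficients are real constants. Let $\{\mathcal F_t\}$ be the augmented filtration generated by all the $\xi_j$ and $W_j$. Let $\mathcal U$ be the set of real progressively measurable processes $u$ with $\E\int_0^Tu^2dt<\infty$. We use the following assumptions.

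\smallskip
\noindent{\bf (A1)} The $\xi_i$ are independent, identically distributed and square integrable, with mean $\bar\xi$. The $W_i$ are independent standard Brownian motions, independent of the $\xi_i$.

\noindent{\bf (A2)} $B\ne0$, $D\ne0$, $R<0$, $Q\ge0$ and $H>0$. Either $C=0$, or $BCD>0$ and $2A\le BC/D$.

\noindent{\bf (A3)} The numbers $Q\Gamma$ and $\Gamma_0$ are not both zero and do not have opposite signs.
\smallskip

When $R+D^2H>0$, the {\it critical horizon} $T^*\in(0,\infty]$ is the supremum of those $T$ for which
\begin{equation}\label{classical}
\dot\Pi+(2A+C^2)\Pi+Q-\frac{(B+CD)^2\Pi^2}{R+D^2\Pi}=0,\qquad \Pi(T)=H,\qquad R+D^2\Pi>0,
\end{equation}
has a solution on $[0,T]$. It does not depend on $\Gamma$ or $\Gamma_0$.

An {\it affine feedback profile} is a family $\varphi_i(t,\bx)=\Theta_i(t)\bx+\vartheta_i(t)$, $1\le i\le N$, with deterministic coefficients in $L^2(0,T)$. No symmetry is required. We write $J_i^N(u_i,\varphi_{-i})$ for the cost of player $i$ when she uses $u_i\in\mathcal U$ and each $j\ne i$ uses $u_j(t)=\varphi_j(t,\bx(t))$. The state equation is then linear, and its solution satisfies $\E\sup_t|\bx(t)|^2<\infty$. We study two problems.

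\smallskip
\noindent{\bf (P)}: Find an affine feedback Nash equilibrium. This is an affine feedback profile such that, for every square integrable $\mathcal F_0$-measurable initial state and every $i$,
$$J_i^N(\varphi_i,\varphi_{-i})\le J_i^N(u_i,\varphi_{-i})\qquad\text{for all }u_i\in\mathcal U.$$

\noindent{\bf (P$'$)}: For $T>T^*$, find the limit of the equilibrium as $N\to\infty$.

\section{Design of feedback strategies}

Fix an affine feedback profile. The cost-to-go $V_i(t,\bx)$ of player $i$ is a quadratic polynomial in $\bx$, and it solves
\begin{equation}\label{V}
\left\{\begin{aligned}
&\partial_tV_i+\sum_j\Big[(Ax_j+B\varphi_j+f)\partial_jV_i+\tfrac12(Cx_j+D\varphi_j+g)^2\partial_{jj}V_i\Big]\\
&\qquad+\tfrac12Q(x_i-\Gamma x^{(N)}-\eta)^2+\tfrac12R\varphi_i^2=0,\\
&V_i(T,\bx)=\tfrac12H(x_i-\Gamma_0x^{(N)}-\eta_0)^2.
\end{aligned}\right.
\end{equation}
For the coefficients of $V_i$ this is a linear {\it ordinary differential equation} (ODE) with integrable coefficients. Put
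$$F_i:=R\varphi_i+B\partial_iV_i+D(Cx_i+D\varphi_i+g)\partial_{ii}V_i.$$
The next characterization is standard; see \cite{SY}. We include its short proof.

\begin{mypro}\label{pro:char}
The profile solves {\bf (P)} if and only if, for each $i$ and almost every $t$,
\begin{equation}\label{stat}
F_i(t,\cdot)=0,\qquad R+D^2\partial_{ii}V_i(t)\ge0.
\end{equation}
If these inequalities are strict on all of $[0,T]$ for one solution, then {\bf (P)} has no other solution.
\end{mypro}

\begin{proof}
The deviations of player $i$ are exactly the controls $u_i=\varphi_i(t,\bx)+v$ with $v\in\mathcal U$. By It\^o's formula,
$$J_i^N(u_i,\varphi_{-i})=\E V_i(0,\bx(0))+\E\int_0^T\Big[vF_i(t,\bx(t))+\tfrac12(R+D^2\partial_{ii}V_i)v^2\Big]dt.$$
So (\ref{stat}) is sufficient. Conversely, replace $v$ by $\theta v$ and let $\theta\to0$. This gives $F_i(t,\bx(t))=0$ along the equilibrium state, and hence $F_i(t,\E\bx(t))=0$. The map from a deterministic $\bx(0)$ to $\E\bx(t)$ is affine and invertible. Using $N+1$ affinely independent initial states, we get $F_i(t,\cdot)=0$ for almost every $t$. The displayed identity then gives the inequality.

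Where all the inequalities are strict, $F_i=0$ determines $\varphi_i$ as a smooth function of the coefficients of $V_i$. There (\ref{V}) is a locally Lipschitz ODE for $(V_1,\dots,V_N)$. Given a second solution, the set of $t$ such that the two families $(V_i)$ agree on $[t,T]$ is therefore nonempty, closed and open in $[0,T]$.
\end{proof}

In this ODE the Hessians of the $V_i$ satisfy a closed system, which does not contain $f,g,\eta,\eta_0$. Once the Hessians are known, the coefficients of degree one solve a linear system, and the constant terms follow by integration. To solve {\bf (P)} we may therefore take $f=g=\eta=\eta_0=0$.

Next we remove $C$ by subtracting a multiple of $x_i^2$ from $V_i$, as in the method of equivalent cost functionals \cite{Yu}. Let
\begin{gather*}
\nu:=\frac BD,\qquad \mu:=\frac{CD}B,\qquad \rho:=\frac R{D^2},\qquad a:=\frac A{\nu^2}-\mu,\qquad q:=\frac Q{\nu^2},\\
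r:=-\rho(1+\mu),\qquad q_0:=\rho\mu(\mu+2a),\qquad H_0:=-\rho\mu,
\end{gather*}
and change variables to
\begin{equation}\label{change}
s:=\nu^2(T-t),\qquad w_j:=\frac{Cx_j+D\varphi_j}\nu,\qquad U_i:=V_i-\tfrac12\rho\mu x_i^2.
\end{equation}
A prime denotes $d/ds$. Equation (\ref{V}) and the condition $F_i=0$ become
\begin{equation}\label{U}
\left\{\begin{aligned}
&\partial_sU_i=\sum_j\Big[(ax_j+w_j)\partial_jU_i+\tfrac12w_j^2\partial_{jj}U_i\Big]
+\tfrac12\Big[q(x_i-\Gamma x^{(N)})^2+q_0x_i^2-rw_i^2\Big],\\
&(\partial_{ii}U_i-r)w_i+\partial_iU_i=0,\qquad
U_i(0,\bx)=\tfrac12\Big[H(x_i-\Gamma_0x^{(N)})^2+H_0x_i^2\Big].
\end{aligned}\right.
\end{equation}
Also $R+D^2\partial_{ii}V_i=D^2(\partial_{ii}U_i-r)$. Since $\mu+2a=(2A-BC/D)/\nu^2$, assumption (A2) gives
\begin{equation}\label{signs}
r>0,\qquad q\ge0,\qquad q_0\ge0,\qquad H_0\ge0.
\end{equation}

As in \cite{HY}, symmetry reduces the system to four unknowns. Put $n:=N-1$ and $m:=N-2$. For fixed $i$, put $y:=\sum_{j\ne i}x_j$ and $\Delta:=\sum_{j\ne i}(x_j-y/n)^2$. We look for a solution
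\begin{equation}\label{ansatz}
U_i=\frac12\Big[p(s)x_i^2+2\gamma(s)x_iy+\frac{b(s)}ny^2+e(s)\Delta\Big].
\end{equation}
Define
\begin{equation}\label{notation}
\alpha:=p-r,\quad \ell:=\frac p\alpha,\quad \kappa:=\frac\gamma\alpha,\quad
L:=\ell-\kappa,\quad M:=\ell+m\kappa,\quad h:=\frac{b+me}n.
\end{equation}
Then $w_i=-\ell x_i-\kappa y$, and $\partial_{jj}U_i=h$ for $j\ne i$. The sum of the opponents' controls is $\Sigma:=\sum_{j\ne i}w_j=-My-n\kappa x_i$, and
$$\sum_{j\ne i}w_j\partial_jU_i=\Big(\gamma x_i+\frac{by}n\Big)\Sigma-eL\Delta,\qquad
\sum_{j\ne i}w_j^2=\frac{\Sigma^2}n+L^2\Delta.$$
Collecting the terms in $x_i^2$, $x_iy$, $y^2$ and $\Delta$, we see that (\ref{ansatz}) solves (\ref{U}) if
\begin{align}
p'&=2ap-p\ell+n\kappa^2(h-2\alpha)+q_{11}, & p(0)&=H\big(1-\tfrac{\Gamma_0}N\big)^2+H_0,\label{p}\\
\gamma'&=2a\gamma+\kappa\big[(h-\alpha)M-b-p\big]+q_{12}, & \gamma(0)&=-H\big(1-\tfrac{\Gamma_0}N\big)\tfrac{\Gamma_0}N,\label{gamma}\\
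b'&=2ab-n\alpha\kappa^2-2bM+hM^2+nq_{22}, & b(0)&=nH\big(\tfrac{\Gamma_0}N\big)^2,\label{b}\\
e'&=2(a-L)e+hL^2, & e(0)&=0.\label{e}
\end{align}
Here $q_{11}:=q(1-\Gamma/N)^2+q_0$, $q_{12}:=-q(1-\Gamma/N)\Gamma/N$ and $q_{22}:=q\Gamma^2/N^2$. The identities $M^2+mL^2=n(\ell^2+m\kappa^2)$ and $M-L=n\kappa$ also give
\begin{equation}\label{h}
h'=(2a+\ell^2-2\ell+m\kappa^2)h+2\kappa(h-b)-\alpha\kappa^2+q_{22}.
\end{equation}

Although the control weight is negative, these equations preserve positivity.

\begin{mylem}\label{lem:pos}
Assume (A2). On any interval $[0,s_1)$ where (\ref{p})--(\ref{e}) has a solution with $\alpha>0$,
\begin{equation}\label{pos}
0\le b\le nh,\qquad n\gamma^2\le pb,\qquad \gamma^2\le ph,\qquad |h-b|\le mh.
\end{equation}
\end{mylem}

\begin{proof}
By the second line of (\ref{U}), the terms of the first line that contain $w_i$ add up to $\frac12w_i\partial_iU_i$. So $U_i$ solves the Kolmogorov equation of a linear diffusion. Its $i$th coordinate has drift $ax_i+\frac12w_i$ and no noise, and each other coordinate has drift $ax_j+w_j$ and volatility $w_j$. The remaining source term and the initial datum are nonnegative by (\ref{signs}). The Feynman--Kac formula gives $U_i\ge0$.

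Taking $\Delta=0$ in (\ref{ansatz}) gives $b\ge0$ and $n\gamma^2\le pb$. If $N\ge3$, taking $x_i=y=0$ gives $e\ge0$. If $N=2$, then $h=b$. The other inequalities follow.
\end{proof}

\begin{mythm}\label{thm:global}
Assume (A1)--(A3), and let $N\ge2$ with $N>\max\{\Gamma,\Gamma_0\}$. If
\begin{equation}\label{terminal}
R+D^2H(1-\Gamma_0/N)^2>0,
\end{equation}
then (\ref{p})--(\ref{e}) has a solution on $[0,\infty)$ with $\alpha>0$, and {\bf (P)} has exactly one solution for every $T>0$. If the left side of (\ref{terminal}) is negative, {\bf (P)} has no solution for any $T>0$.
\end{mythm}

\begin{proof}
The left side of (\ref{terminal}) equals $R+D^2\partial_{ii}V_i(T)=D^2\alpha(0)$. By Proposition \ref{pro:char} and the continuity of $V_i$, it is enough to prove the claim about the ODE. Let $[0,s_1)$ be the maximal interval of existence in the region $\alpha>0$, and suppose that $s_1<\infty$. We work on $[s_1/2,s_1)$, and constants may depend on $N$ and $s_1$. Note that $\ell>1$ and $1/\alpha\le\ell/r$.

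{\it Step 1: three differential inequalities.} Equation (\ref{gamma}) has the form $\gamma'=\psi\gamma+q_{12}$ with $\psi$ continuous. By (A3), $\gamma(0)$ and $q_{12}$ are not both zero and do not have opposite signs. Hence $\gamma\ne0$ and $q_{12}/\gamma\ge0$ for $s>0$, and
\begin{equation}\label{I1}
(\log|\gamma|)'\ge2a+\frac{(h-\alpha)M-b-p}\alpha.
\end{equation}
By (\ref{pos}) we have $h>0$, $\alpha\kappa^2\le h\ell$ and $|\kappa(h-b)|\le m|\kappa|h$. So (\ref{h}) gives
\begin{equation}\label{I2}
\big(\tfrac12\ell^2-K\big)h\le h'\le K(\ell^2+\kappa^2)h+q_{22}.
\end{equation}
Finally, (\ref{p}) gives
\begin{equation}\label{I3}
\alpha'\ge-\frac K\alpha+\frac{h\gamma^2}{2\alpha^2}\qquad\text{whenever }\alpha\le\min\{1,h/4\}.
\end{equation}
By (\ref{I2}), $h\exp(Ks)$ is nondecreasing. Thus $h\ge c$, and either $h$ is bounded or $h\to\infty$ as $s\uparrow s_1$.

{\it Step 2: $h$ cannot be bounded.} Suppose it is. Then $\int^{s_1}\ell^2ds<\infty$ by (\ref{I2}). By (\ref{pos}), $\kappa^2\le h\ell/\alpha\le K\ell^2$, and so $|M|\le K\ell$. Now (\ref{p}) gives $p'\le2|a|p+K\ell^2$, so $p$ is bounded. Inequality (\ref{I1}) gives $(\log|\gamma|)'\ge-K\ell^2$, so $|\gamma|\ge c$. Then (\ref{I3}) shows that $\alpha'>0$ whenever $\alpha$ is small, and hence $\alpha\ge c$. The functions $\gamma$ and $b$ are bounded by (\ref{pos}), and $e$ is bounded by its linear equation. The solution stays in a compact subset of $\{\alpha>0\}$, which contradicts maximality.

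{\it Step 3: $\alpha$ is bounded below.} We now know that $h\to\infty$. Near $s_1$ we have $h\ge4$, so (\ref{I3}) shows that $\min\{\alpha,1\}^2+2Ks$ is nondecreasing. Therefore either $\alpha\ge c$ or $\alpha\to0$.

Suppose $\alpha\to0$. At times near $s_1$ where $|\gamma|\le r/(2n)$, we have $M=(p+m\gamma)/\alpha\ge r/(2\alpha)$, and so
$$(h-\alpha)M-b-p\ge h\Big(\frac r{4\alpha}-n\Big)-p.$$
The right side tends to $+\infty$. By (\ref{I1}), near $s_1$ the function $|\gamma|$ increases whenever it is at most $r/(2n)$. Hence $|\gamma|\ge c$. But then (\ref{I3}) gives $\alpha'>0$ near $s_1$, which is impossible for a positive function tending to zero. So $\alpha\ge c$, and $\ell=1+r/\alpha$ is bounded.

{\it Step 4: $\kappa$ is bounded.} From $\kappa'=(\gamma'-\kappa p')/\alpha$ we obtain
$$\frac{\kappa'}\kappa=2a(1-\ell)+\ell^2-\ell-M+2n\kappa^2-\frac{b+q_{11}}\alpha+\frac{q_{12}}{\alpha\kappa}
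+\frac h\alpha(M-n\kappa^2).$$
For large $|\kappa|$ we have $M-n\kappa^2\le-\kappa^2/2$, while $h/\alpha\ge\kappa^2/\ell$ by (\ref{pos}). Thus $\kappa'/\kappa\le K\kappa^2-c\kappa^4<0$ for large $|\kappa|$, and $\kappa$ is bounded. The upper bound in (\ref{I2}) now shows that $h$ is bounded. This contradicts Step 2, so $s_1=\infty$.
\end{proof}

In the homogeneous case the equilibrium is
\begin{equation}\label{equilibrium}
\varphi_i=-\frac CDx_i+\frac B{D^2}w_i,\qquad w_i=-L\,(x_i-x^{(N)})-G\,x^{(N)},\qquad G:=\ell+n\kappa.
\end{equation}

We now compare Theorem \ref{thm:global} with the other solution concepts. Assume (A2) and $R+D^2H>0$, and put $\bar q:=q+q_0$. For $P:=\Pi-\rho\mu$, equation (\ref{classical}) reads
\begin{equation}\label{P}
P'=2aP+\bar q-\frac{P^2}{P-r},\qquad P(0)=H+H_0>r.
\end{equation}
Its maximal interval is $[0,s^*)$, where $s^*:=\nu^2T^*$. The solution is monotone and grows at most exponentially. So if $s^*<\infty$, then $P\downarrow r$ and
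\begin{equation}\label{sqrt}
P(s)-r\sim r\sqrt{2(s^*-s)}\qquad\text{as }s\uparrow s^*.
\end{equation}
Since $P^2/(P-r)\ge4r$, this happens for instance when $C=0$, $A\le0$ and $Q<4|R|B^2/D^4$. The next proposition is a standard consequence of the loss of convexity; compare \cite{SLY}.

\begin{mypro}\label{pro:ill}
Assume (A1), (A2), $R+D^2H>0$ and $T>T^*$.

(i) If $x^{(N)}$ in (\ref{cost}) is replaced by any given process $\bar x$ with $\E\sup_t\bar x(t)^2<\infty$, the infimum of the cost is $-\infty$. So the MFG has no equilibrium.

(ii) For all large $N$, and for all $N\ge2$ if $\Gamma,\Gamma_0\in[0,1]$, the infimum of $J_i^N$ against any fixed control processes $u_j\in\mathcal U$, $j\ne i$, is $-\infty$. So there is no open-loop or decentralized $\epsilon$-Nash equilibrium for any $\epsilon<\infty$.

In both parts, deviations adapted to $W_i$ alone suffice.
\end{mypro}

\begin{proof}
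Let $\tilde x$ solve (\ref{state}) with control $u$ and with $f=g=\xi_i=0$. It is enough to find $u$, adapted to $W_i$, such that
$$\mathcal Q(u):=\E\Big\{\int_0^T(Q\tilde x^2+Ru^2)dt+H\tilde x(T)^2\Big\}<0.$$
Indeed, in (i) the cost of $\theta u$ is $\frac12\theta^2\mathcal Q(u)+O(\theta)$ as $\theta\to\infty$. In (ii) the same holds with $Q$ and $H$ multiplied by $(1-\Gamma/N)^2$ and $(1-\Gamma_0/N)^2$.

In the variables (\ref{change}), a one-player feedback $w=-\beta(s)x$ has cost-to-go $\frac12(\tilde P+\rho\mu)x^2$, where
$$\tilde P'=2(a-\beta)\tilde P+\beta^2(\tilde P-r)+\bar q,\qquad \tilde P(0)=P(0).$$
On $[0,s^*-\delta]$ take $\beta=P/(P-r)$, so that $\tilde P=P$. Afterwards take a constant $\beta$ with $2(a-\beta)r+\bar q<0$. Since $P(s^*-\delta)\to r$, for small $\delta$ there is $s_2<\nu^2T$ with $\tilde P(s_2)<r$. Let $t_2:=T-s_2/\nu^2>0$. Use $u=0$ before $t_2-\delta_1$, then $u=1$ up to $t_2$, and then this feedback. We get $\mathcal Q(u)=\delta_1D^2(\tilde P(s_2)-r)+O(\delta_1^2)$, which is negative for small $\delta_1$.
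\end{proof}

If $Q\Gamma=\Gamma_0=0$, the opponents do not affect the cost of player $i$, so {\bf (P)} has no solution for $T>T^*$ either. The solvability in Theorem \ref{thm:global} beyond $T^*$ is thus created by the interaction.

\section{The large-population limit}

In this section we solve {\bf (P$'$)} under one more assumption.

\smallskip
\noindent{\bf (A4)} $f=g=\eta=\eta_0=0$, \ $\Gamma,\Gamma_0\in[0,1]$, \ $R+D^2H>0$ and $T>T^*$.
\smallskip

Put $S:=\nu^2T$. For $s<s^*$ the coefficient $h=\partial_{jj}U_i$ is $O(N^{-2})$. We shall see that for $s>s^*$ it is of order $N$. The limit system for $p$ and $Y:=h/n$ is
\begin{equation}\label{planar}
p'=2ap+\bar q-p\ell+Y\ell^2,\qquad Y'=(2a-2\ell+\ell^2)Y,\qquad \ell=\frac p{p-r},\quad p>r.
\end{equation}
For $Y=0$ it reduces to the classical equation (\ref{P}).

\begin{mylem}\label{lem:branch}
Let $r>0$. There is a solution of (\ref{planar}) on $(s^*,\infty)$ that tends to $(r,0)$ as $s\downarrow s^*$. It satisfies $Y>0$ and
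$$p-r\sim r\sqrt{2(s-s^*)},\qquad Y\sim2(p-r)\qquad\text{as }s\downarrow s^*.$$
Every solution on a bounded open interval that tends to $(r,0)$ at the left endpoint is a restriction of a time translate of this one.
\end{mylem}

\begin{proof}
Use the coordinates $(\alpha,Y)$ with $\alpha=p-r$, and multiply the vector field by $\ell^{-2}=\alpha^2/(\alpha+r)^2$. Since $p\ell=\alpha\ell^2$, the result is
$$\Big(-\alpha+Y+(2ap+\bar q)\ell^{-2},\ \ (1-2\ell^{-1}+2a\ell^{-2})Y\Big).$$
This field is smooth near the origin, which is a hyperbolic saddle with eigenvalues $\pm1$. The unstable direction is $(1,2)$. By the stable manifold theorem, exactly one orbit in $\{\alpha>0\}$ tends to the origin in backward time, and $Y\sim2\alpha$ on it. Along this orbit, in the original time,
$$(\alpha^2)'=2\alpha\ell^2(Y-\alpha)+O(\alpha)\to2r^2.$$
So the origin is reached in finite backward time. This proves local existence, uniqueness and the asymptotics.

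We have $Y'\ge(2a-1)Y$, so $Y$ stays away from zero on bounded intervals to the right of $s^*+\delta$. There $\alpha'=\ell^2(Y-\alpha)+2ap+\bar q$ is positive whenever $\alpha$ is small. Hence $\ell$ is bounded there, the field has linear growth along the solution, and the solution is global.
\end{proof}

Define $(\bar p,\bar Y)$ to be $(P,0)$ on $[0,s^*)$, $(r,0)$ at $s^*$, and the solution of Lemma \ref{lem:branch} on $(s^*,\infty)$. This continuous pair does not depend on $\Gamma$ or $\Gamma_0$. Put $\bar\ell:=\bar p/(\bar p-r)$. By (\ref{sqrt}) and the lemma, $\bar\ell\sim(2|s-s^*|)^{-1/2}$ near $s^*$, so $\int_0^S\bar\ell\,ds<\infty$.

For $0\le t<T-T^*$, let $\bar x(t):=\bar\xi\exp\{(A-BC/D)t\}$. Let $\hat x_i$ solve (\ref{state}) under the decentralized strategy
\begin{equation}\label{decentralized}
\hat u_i=-\frac CD\hat x_i-\frac B{D^2}\,\bar\ell\big(\nu^2(T-t)\big)\,(\hat x_i-\bar x).
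\end{equation}
The processes $\hat x_i$ are independent and identically distributed, with mean $\bar x$.

\begin{mythm}\label{thm:limit}
Assume (A1)--(A4). For all large $N$, problem {\bf (P)} has a unique solution. As $N\to\infty$, it has the following properties.

(i) $(p,h/n)\to(\bar p,\bar Y)$ uniformly on $[0,S]$.

(ii) For every $t_1<T-T^*$, the equilibrium states satisfy
$$\E\sup_{t\le t_1}|x^{(N)}-\bar x|^2=O(1/N),\qquad \max_i\,\E\sup_{t\le t_1}|x_i-\hat x_i|^2\to0.$$

(iii) The equilibrium cost satisfies $N^{-2}J_i^N\to\frac12\bar Y(S)\Var(\xi_1)$, and $\bar Y(S)>0$.
\end{mythm}

\begin{proof}
Condition (\ref{terminal}) holds for large $N$, so Theorem \ref{thm:global} applies. Under (A3) and (A4) we have $\gamma<0$ for $s>0$. Put
$$\eps:=\frac1n,\qquad k:=-n\gamma,\qquad \lambda:=\frac k\alpha,\qquad z:=p-k,\qquad Y=\eps h.$$
Then $\kappa=-\eps\lambda$, $G=\ell-\lambda=z/\alpha$, $M=G+\eps\lambda$ and $L=\ell+\eps\lambda$. With $\hat q:=-nq_{12}\ge0$, equations (\ref{p})--(\ref{b}) and (\ref{h}) become
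\begin{align}
p'&=2ap+q_{11}-p\ell+Y\lambda^2-2\eps k\lambda,\label{ep}\\
k'&=2ak+\lambda(hM-b-p)-kM+\hat q,\label{ek}\\
b'&=2ab-\eps k\lambda-2bM+hM^2+nq_{22},\label{eb}\\
Y'&=(2a+\ell^2-2\ell+m\eps^2\lambda^2-2\eps\lambda)Y+\eps^2(2b-\eps k)\lambda+\eps q_{22}.\label{eY}
\end{align}
In this proof no constant depends on $N$.

{\it Step 1: $0<k\le p$ for $s>0$.} Subtracting (\ref{ek}) from (\ref{ep}) gives
$$z'=2az-(z+h\lambda)G+\lambda(b-\eps k)+q_0+q(1-\Gamma/N)(1-\Gamma).$$
By (\ref{pos}), $b\ge\eps k^2/p$, so $b-\eps k\ge-\eps kz/p$. Hence $z'\ge\psi z$ for a continuous function $\psi$. Since $z(0)=H_0+H(1-\Gamma_0/N)(1-\Gamma_0)\ge0$, we get $z\ge0$. Consequently
\begin{equation}\label{order}
0\le\lambda\le\ell,\qquad 0\le G\le M\le\ell.
\end{equation}

{\it Step 2: before the critical horizon.} Here we use the rescaling of \cite{HZ,HY}. The variables $(p,k,b/\eps,h/\eps^2)$ satisfy a closed system, whose right side and initial data are smooth in $\eps$ near $0$ as long as $p>r$. At $\eps=0$ the first equation is (\ref{P}), and
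$$z'=2az-\frac{z^2}{P-r}+q_0+q(1-\Gamma),\qquad z(0)\ge0.$$
So the limit $z$ exists on $[0,s^*)$. The limit $k$ solves $k'=(2a-\ell-G)k+q\Gamma$ with $k(0)=H\Gamma_0$, so it is positive for $s>0$. The last two limit equations are linear.

By continuous dependence, $(p,Y)\to(P,0)$ and $b\to0$ uniformly on compact subsets of $[0,s^*)$. Also $k(s_0)\ge c$ for large $N$, where $s_0:=s^*/2$.

To go further, put
$$\Lambda:=1+\max_{[s_0,S]}(\bar p+\bar Y)+\int_{s_0}^S\bar\ell\,ds.$$
Let $\tau_N$ be the first $s\in[s_0,S]$ at which $p(s)+Y(s)+\int_{s_0}^s\ell\ge\Lambda$, and let $\tau_N:=S$ if there is none. Then $\liminf\tau_N\ge s^*$. In Steps 3 and 4 we work on $[s_0,\tau_N]$, where $p$, $Y$ and $\int\ell$ are at most $\Lambda$.

{\it Step 3: a Lyapunov estimate.} Integrating (\ref{ep}) and using $k\lambda\le p\ell$, we get $\int Y\lambda^2\le K$. Define
$$\Phi:=p\log\frac pk-z\ge0,\qquad\text{so that}\qquad \Phi'=p'\log\frac pk-\frac zk\,k'.$$
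We have $\lambda z/k=G$, $p'\le K+Y\lambda^2$ and $0\le\log(p/k)\le\min\{z/k,\,K(1+\Phi)\}$. Together with (\ref{ek}), (\ref{eb}) and (\ref{order}), these give
\begin{align*}
p'\log\frac pk&\le K(1+\Phi)+Y\lambda G,\\
-\frac zk\,k'&=-2az-G(hM-b-p)+zM-\frac zk\hat q\le-hGM+bG+K\ell,\\
b'&\le K(1+b)-2bG+hM^2.
\end{align*}
In the derivative of $b+2\Phi$ the terms $bG$ cancel. Moreover
$$hM^2-2hGM=\eps Y\lambda^2-hG^2,\qquad 2Y\lambda G\le\tfrac12hG^2+2\eps Y\lambda^2.$$
Therefore
$$(b+2\Phi)'+\tfrac12hG^2\le K(b+2\Phi)+K\ell+3\eps Y\lambda^2.$$
By Step 2, $b+2\Phi\le K$ at $s_0$. Gronwall's inequality gives $b+\Phi+\int hG^2\le K$. The bound on $\Phi$ gives $k\ge c$, and so $\lambda\ge c\ell$. We have proved
\begin{equation}\label{apriori}
b\le K,\qquad k\ge c,\qquad \int_{s_0}^{\tau_N}Y\ell^2ds\le K,\qquad \int_{s_0}^{\tau_N}YG^2ds\le K\eps.
\end{equation}

{\it Step 4: equicontinuity.} By (\ref{pos}), $\eps^2b\le Y$ and $Y\ge\eps^3k^2/p\ge c\eps^3$. Also $q_{22}\le K\eps^2$. Hence (\ref{eY}) gives $|Y'|\le K\ell^2Y$. Since $p\ell=\alpha\ell^2$, equation (\ref{ep}) gives $\alpha'\ge\ell^2(cY-K\alpha)$. Thus
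$$(\alpha/Y)'\ge\ell^2(c-K\alpha/Y).$$
At $s_0$ we have $\alpha/Y\ge1$ for large $N$. It follows that $\alpha\ge cY$, and so $Y\ell\le K$. Then $|\alpha'|\le K\alpha\ell^2$ by (\ref{ep}), and we obtain
\begin{equation}\label{lip}
|(\alpha^2)'|+|(Y^2)'|\le K.
\end{equation}

By (\ref{apriori}) and the Cauchy--Schwarz inequality,
$$0\le\int Y(\ell^2-\lambda^2)\le2\int Y\ell G\le K\sqrt\eps.$$
The other terms by which (\ref{ep}) and (\ref{eY}) differ from (\ref{planar}) are $O(\eps)$ in $L^1$. So, uniformly for $s_0\le s_1\le s_2\le\tau_N$,
\begin{equation}\label{approx}
\begin{aligned}
p(s_2)-p(s_1)&=\int_{s_1}^{s_2}(2ap+\bar q-p\ell+Y\ell^2)\,ds+O(\sqrt\eps),\\
Y(s_2)-Y(s_1)&=\int_{s_1}^{s_2}(2a-2\ell+\ell^2)Y\,ds+O(\eps).
\end{aligned}
\end{equation}
Subtract these identities, so that $Y\ell^2$ cancels. Using $p>r$, $Y\ell\le K$ and (\ref{lip}), we get
\begin{equation}\label{modulus}
\int_{s_1}^{s_2}\ell\,ds\le K\big(\sqrt{s_2-s_1}+\sqrt\eps\big).
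\end{equation}

{\it Step 5: proof of (i).} By (\ref{lip}) and the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along which $\tau_N\to\tau\ge s^*$ and $(p,Y)(\cdot\wedge\tau_N)$ converges uniformly to a continuous pair $(p_\infty,Y_\infty)$. By Step 2 this pair equals $(\bar p,\bar Y)$ on $[s_0,s^*]$.

Suppose $\tau>s^*$, and let $\mathcal O:=\{s\in(s^*,\tau):p_\infty(s)>r\}$. By Fatou's lemma and the bound on $\int\ell$, the open set $\mathcal O$ has full measure in $(s^*,\tau)$. By (\ref{approx}), the limit solves (\ref{planar}) on $\mathcal O$.

At the left endpoint of a component of $\mathcal O$ we have $p_\infty=r$. There $Y_\infty=0$ as well, because $\alpha\ge cY$. By Lemma \ref{lem:branch}, on this component the limit is a translate of the second branch, which never returns to $p=r$. So the component extends to $\tau$. Hence there is only one component, and it starts at $s^*$ because $\mathcal O$ has full measure. We conclude that $(p_\infty,Y_\infty)=(\bar p,\bar Y)$ on $[s_0,\tau]$.

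Outside any neighborhood of $s^*$, $\ell-\bar\ell\to0$ uniformly on $[s_0,\tau_N]$. The contribution of the neighborhood to $\int\ell$ is controlled by (\ref{modulus}). Therefore
$$\limsup_{N\to\infty}\Big[p(\tau_N)+Y(\tau_N)+\int_{s_0}^{\tau_N}\ell\,ds\Big]\le\Lambda-1.$$
So $\tau_N=S$ for all large $N$ in the subsequence. As the first subsequence was arbitrary, $\tau_N=S$ for all large $N$, and (i) holds.

{\it Step 6: proof of (ii).} The times $t\le t_1$ correspond to a compact subset of $(s^*,S]$. There $\alpha\ge c$ and $Y\ge c$ by (i). Hence $L\to\bar\ell$ uniformly, $G$ is bounded, and $\int G^2\le K\eps$ by (\ref{apriori}). By (\ref{equilibrium}),
$$dx_i=\nu^2(ax_i+w_i)\,dt+\nu w_i\,dW_i,\qquad
dx^{(N)}=\nu^2(a-G)x^{(N)}dt+\frac\nu N\sum_jw_j\,dW_j.$$
The gains are bounded, so $\E\sup_{t\le t_1}x_i^2\le K$. The martingale part of $x^{(N)}$ therefore has second moment $O(1/N)$, and so does $x^{(N)}(0)-\bar\xi$. Since $d\bar x=\nu^2a\bar x\,dt$, the inequalities of Doob and Gronwall give the first claim.

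The process $\hat x_i$ solves the same equation as $x_i$, with $\hat w_i:=-\bar\ell(\hat x_i-\bar x)$ in place of $w_i$. We have
$$w_i-\hat w_i=-L(x_i-\hat x_i)+L(x^{(N)}-\bar x)-(L-\bar\ell)(\hat x_i-\bar x)-Gx^{(N)}.$$
The last three terms tend to zero in $L^2(dt\times d\mathbb P)$, uniformly in $i$. The same two inequalities give the second claim.

{\it Step 7: proof of (iii).} At the initial time, $\E\Delta=m\Var(\xi_1)$ and $\E y^2=n\Var(\xi_1)+n^2\bar\xi^2$. Since $b+me=n^2Y$, formula (\ref{ansatz}) gives
$$2J_i^N=(p+\rho\mu)\E\xi_1^2+(nb-2k)\bar\xi^2+n^2Y\Var(\xi_1),$$
with all functions evaluated at $S$. Here $p$, $k$ and $b$ are bounded and $Y(S)\to\bar Y(S)>0$.
\end{proof}

\begin{myrem}
Before time $T-T^*$ the limit mean $\bar x$ does not depend on the weights in the cost. As $t\uparrow T-T^*$ we have $\int\bar\ell^2\to\infty$, and therefore
$$\hat x_i-\bar x=(\xi_i-\bar\xi)\exp\Big\{\nu^2\int_0^t\big(a-\bar\ell-\tfrac12\bar\ell^2\big)dt'-\nu\int_0^t\bar\ell\,dW_i\Big\}\to0\quad\text{a.s.}$$
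On the other hand, $\Var(\hat x_i(t))=\Var(\xi_1)\,\bar Y(S)/\bar Y(\nu^2(T-t))$, which tends to infinity if $\Var(\xi_1)>0$. In that case the limit population reaches consensus at the critical time while its variance explodes.
\end{myrem}

\begin{myrem}
The direct approach usually ends by showing that the decentralized limit strategies form an $\epsilon$-Nash equilibrium. By Proposition \ref{pro:ill}, no decentralized strategies have this property here. The difference $x^{(N)}-\bar x$ tends to zero before $T-T^*$, but the players' reaction to one another is what keeps their problems convex.
\end{myrem}

\section{Examples}

In both examples $f=g=\eta=\eta_0=0$ and $Q=\Gamma=0$.

\begin{myex}
Let $dx_i=u_i\,dt+u_i\,dW_i$ and
$$J_i^N=\frac12\E\Big\{-\int_0^Tu_i^2\,dt+2\big(x_i(T)-\Gamma_0x^{(N)}(T)\big)^2\Big\},\qquad 0<\Gamma_0\le\tfrac12.$$
Here $r=1$, $a=0$ and $T^*=\int_1^2(P-1)P^{-2}dP=\log2-\frac12$. Condition (\ref{terminal}) holds for all $N\ge2$. So for every $N\ge2$ and every $T$ there is exactly one affine feedback equilibrium. Its cost is nonnegative, since $V_i=U_i\ge0$. For $T>\log2-\frac12$, any player could drive her cost to $-\infty$ if the others used fixed control processes.

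As $N\to\infty$, the limit before time $T-T^*$ is
$$d\hat x_i=-\bar\ell\,(\hat x_i-\bar\xi)(dt+dW_i),$$
whatever the value of $\Gamma_0\in(0,\frac12]$. Here $\bar\ell=1+1/\alpha$, and $(\alpha,Y)$ is the solution of
$$\alpha'=(Y-\alpha)(1+\alpha^{-1})^2,\qquad Y'=(\alpha^{-2}-1)Y$$
that leaves the origin at $s=T^*$.
\end{myex}

\begin{myex}
The condition on $C$ in (A2) cannot simply be dropped. Take $N=2$, $B=D=H=1$, $C=-1$, $A=R=-\frac12$ and $\Gamma_0=\frac12$. All other hypotheses of Theorem \ref{thm:global} hold, including (\ref{terminal}). The reduction to (\ref{p})--(\ref{e}) is still valid, now with $r=q_0=0$, $a=\frac12$ and $H_0=-\frac12$. Its solution is
$$\gamma=-\tfrac3{16}\exp(-s),\qquad p=b=h=\tfrac1{16}\sqrt{9\exp(-2s)-8},\qquad s<s_1:=\tfrac12\log\tfrac98.$$
By the uniqueness argument of Proposition \ref{pro:char}, any solution of {\bf (P)} has the gain $\kappa=\gamma/p$ for $s<s_1$. This gain is not square integrable near $s_1$. Hence {\bf (P)} has no solution for $T\ge s_1$.
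\end{myex}

\section{Conclusions}

For scalar indefinite LQ games satisfying (A1)--(A3), with $N\ge2$ larger than the interaction parameters, positivity of the effective control weight at the terminal time gives a unique affine feedback Nash equilibrium on every horizon. Under (A4) these equilibria have a limit beyond the critical horizon, given by the second branch of (\ref{planar}). So the direct approach, applied to feedback strategies, reaches a regime in which the fixed-point approach has no best response to start from.

Several questions remain. We have not determined the exact condition on $C$, the limit for interaction parameters outside $[0,1]$, or the law of the states after time $T-T^*$. Uniqueness is proved only among affine feedback profiles, and vector-valued states are not treated.

\begin{thebibliography}{99}

\bibitem{BH} E. Bayraktar, H. Horikawa, Quantitative convergence rates for extended mean field games with volatility control. arXiv:2601.07028, 2026.

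\bibitem{CaR} P. Cardaliaguet, C. Rainer, An example of multiple mean field limits in ergodic differential games. arXiv:1907.09785, 2019.

\bibitem{CLZ} S. Chen, X. Li, and X.Y. Zhou, Stochastic linear quadratic regulators with indefinite control weight costs. {\it SIAM J. Control Optim.}, 1998, 36(5): 1685--1702.

\bibitem{CR} M. Cirant, D.F. Redaelli, Some remarks on linear-quadratic closed-loop games with many players. {\it Dyn. Games Appl.}, 2025, 15; arXiv:2401.06534.

\bibitem{CS} W. Cong, J. Shi, Direct approach of indefinite linear-quadratic mean field games. arXiv:2404.05166, 2024.

\bibitem{HMC} M. Huang, R.P. Malham\'e, and P.E. Caines, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. {\it Commun. Inf. Syst.}, 2006, 6(3): 221--251.

\bibitem{HY} M. Huang, X. Yang, Linear quadratic mean field games: decentralized $O(1/N)$-Nash equilibria. arXiv:2107.09168, 2021.

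\bibitem{HZ} M. Huang, M. Zhou, Linear quadratic mean field games: asymptotic solvability and relation to the fixed point approach. {\it IEEE Trans. Automat. Control}, 2020, 65(4): 1397--1412.

\bibitem{Lacker} D. Lacker, On the convergence of closed-loop Nash equilibria to the mean field game limit. {\it Ann. Appl. Probab.}, 2020, 30(4): 1693--1761.

\bibitem{LL} J.M. Lasry, P.L. Lions, Mean field games. {\it Jpn. J. Math.}, 2007, 2(1): 229--260.

\bibitem{LWZ} Y. Liang, B.C. Wang, and H. Zhang, Open-loop and closed-loop strategies for linear quadratic mean field games: the direct approach. arXiv:2504.13496, 2025.

\bibitem{SLY} J. Sun, X. Li, and J. Yong, Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems. {\it SIAM J. Control Optim.}, 2016, 54(5): 2274--2308.

\bibitem{SY} J. Sun, J. Yong, Linear-quadratic stochastic two-person nonzero-sum differential games: open-loop and closed-loop Nash equilibria. {\it Stochastic Process. Appl.}, 2019, 129(2): 381--418.

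\bibitem{XZ} R. Xu, F. Zhang, $\epsilon$-Nash mean-field games for general linear-quadratic systems with applications. {\it Automatica}, 2020, 114: 108835.

\bibitem{Yu} Z. Yu, Equivalent cost functionals and stochastic linear quadratic optimal control problems. {\it ESAIM Control Optim. Calc. Var.}, 2013, 19(1): 78--90.

\end{thebibliography}

\end{document}
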